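# The Null Limit Law of the Maximum-of-Differences Test and Its Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

The maximum-of-differences (MOD) test of Lan, Feng, Li and Tsai (2026) compares $K$ multivariate samples through the neighbors of each observation. We obtain its null limit law in closed form for high-dimensional data with independent sub-Gaussian principal components. The limit is a randomly shifted Type I extreme value distribution. For normal data and the median threshold, the centering is $2\log n-13\log\log n+5\log\log\log n$, where $n$ is the total sample size. For standard normal data, the law holds above dimension $2\log n/\log\log\log n$ and fails below it, and the constant 2 is sharp. The law extends to data-driven thresholds and yields asymptotically exact $p$-values. We also obtain the limit of the covariance-adjusted (CA-MOD) statistic, which is not of extreme value type. Finally, for independent and identically distributed coordinates, we determine exactly when the previously proposed null approximations are correct.

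## 1 Introduction

Deciding whether several samples come from one population is a basic task in statistics. Tests built from pairwise distances are attractive for this purpose because they can be computed in any dimension $p$. Their null distributions, however, may depend delicately on how $p$ grows with $n$.

Three lines of research bear on this question. The first develops distance-based tests, such as the edge-count tests of Friedman and Rafsky (1979) and Chen and Friedman (2017), and Rohde's (2011) maximum of local two-sample statistics. In high dimensions, the underlying graphs have very unequal degrees (Radovanović et al., 2010). The second line approximates maxima of sums by Gaussian maxima (Chernozhukov et al., 2017), now at the optimal rate (Chernozhukov et al., 2026). It does not identify the law of the Gaussian maximum. The third line finds that law for particular correlation structures. Mittal and Ylvisaker (1975) showed that correlations of order $1/\log n$ add a random shift to the extreme value limit. Zhang (2017) found a transition at rank $\log^2n$ for low-rank Gaussian vectors, and Heiny et al. (2026) treated the field associated with the largest interpoint distance.

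The closest work is Lan et al. (2026), who introduced the MOD statistic $T_\tau$ and the CA-MOD statistic $T_\tau^{adj}$. Their critical values rest on the approximations

$$\sup_z\Big|P(T_\tau<z)-P\big(\max_iZ_i^2<z\big)\Big|\to0,\qquad Z\sim N(0,\Sigma),\tag{1}$$

$$P(T_\tau^{adj}-2\log n+\log\log n\le z)\to\exp(-\pi^{-1/2}e^{-z/2}),\tag{2}$$

with $\Sigma$ as in Section 2.1. Statement (2) is their Theorem 3. Their Theorem 1 states (1) for fixed $z$. In the settings below both probabilities then tend to zero, so calibration requires the uniform version.

We replace (1) and (2) by the actual limit laws.

* **(I.)** We find the limit law of $T_\tau$ explicitly. For standard normal data, we also find the sharp dimension threshold for its validity.
* **(II.)** We extend this law to an empirical quantile threshold and to estimated parameters.
* **(III.)** We find the limit law of $T_\tau^{adj}$. Under our conditions, tests calibrated by (1) or (2) have sizes tending to one. For iid sub-Gaussian coordinates and $p/\log n\to\infty$, we give a necessary and sufficient condition for (1) and (2).

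Section 2 states these results, and Section 3 lists open questions. The supplementary material contains the proofs.

## 2 Methodology and theoretical results

### 2.1 Hypothesis Test

Let $X_1,\dots,X_n\in\mathbb R^p$ be the pooled observations. Sample $k$ has index set $\mathcal C_k$ and size $n_k=\gamma_kn$, and $g_i$ is the sample containing $i$. We work throughout under the null hypothesis that the $X_i$ are iid copies of $X\sim F$. The dimension $p$, the law $F$ and the threshold $\tau$ may depend on $n$. Write
$$L=\log n,\qquad L_2=\log L,\qquad L_3=\log L_2,$$
and let $\Phi$ be the standard normal distribution function, with $\bar\Phi=1-\Phi$.

Put $A(x,y)=I(\|x-y\|\le\tau)$ and $A_{ij}=A(X_i,X_j)$. Let $\hat p_i^{bet}$, $\hat p_i^{in}$ and $\hat d_i$ be the averages of $A_{ij}$ over $j\notin\mathcal C_{g_i}$, over $j\in\mathcal C_{g_i}\setminus\{i\}$, and over $j\ne i$, respectively. With $\varsigma_k^2=(n-n_k)^{-1}+(n_k-1)^{-1}$ and $0/0=0$, the MOD statistic is
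$$T_\tau=\max_iT_i^2,\qquad T_i=\frac{\hat p_i^{bet}-\hat p_i^{in}}{\varsigma_{g_i}\{(1+1/n)\hat d_i(1-\hat d_i)\}^{1/2}}.$$
This is the statistic of Lan et al. (2026). Indeed, $\sum_{j\ne i}(A_{ij}-\hat d_i)=0$, so their term $\hat p_{12}^{(i)}$ equals $-\hat d_i(1-\hat d_i)/n$.

Let $p_0=EA_{12}$, $p_{22}=p_0(1-p_0)$ and $p_{12}=\operatorname{cov}(A_{12},A_{13})$. The matrix $\Sigma$ is the correlation matrix of $(\hat p_i^{bet}-\hat p_i^{in})_{i\le n}$. Its estimator $\hat\Sigma$ replaces $p_0$ by the average $\hat p_0$ of the $A_{ij}$, and $p_{12}$ by the average $\hat p_{12}$ of $(A_{ij}-\hat p_0)(A_{im}-\hat p_0)$ over distinct triples. The CA-MOD statistic is
$$T_\tau^{adj}=\|\hat\Sigma^{-1/2}(T_1,\dots,T_n)^\top\|_\infty^2 .$$

### 2.2 Maximum-of-Differences Test

Let $X$ have mean $\mu$ and covariance matrix $\Omega$, and define
$$\sigma^2=\operatorname{var}\|X-\mu\|^2+4\operatorname{tr}\Omega^2,\quad \rho=\frac{\operatorname{var}\|X-\mu\|^2}{\sigma^2},\quad t=\frac{\tau^2-2\operatorname{tr}\Omega}{\sigma},\quad p_*=\frac{\operatorname{tr}\Omega^2}{\lambda_{\max}^2(\Omega)}.$$
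We use three conditions.

* **(C1)** $K\ge2$ is fixed, and $\gamma_1,\dots,\gamma_K$, $p_0$ and $1-p_0$ are bounded away from zero.
* **(C2)** $X=\mu+\sum_l\lambda_l^{1/2}\xi_l\mathbf e_l$, where the $\mathbf e_l$ are orthonormal. The $\xi_l$ are independent with mean 0 and variance 1, and $E\exp(\xi_l^2/C_0)\le2$ for a constant $C_0$. Moreover, $\liminf\rho>0$.
* **(C3)** Either (i) $p_*/L\to\infty$, or (ii) $F=N(\mu,I_p)$ and $\liminf pL_3/L>2$.

Condition (C2) allows skewed and discrete coordinates, and it keeps $\rho$ away from 1. Every normal distribution satisfies it with $\rho=1/3$. There is no upper bound on $p$.

To describe the limit, set
$$\beta=\frac{1-\rho}{1+\rho},\qquad \nu=\frac1{\beta\rho},\qquad \kappa=\frac{(1+\rho)^{3/2}}{\sqrt{2\pi(1-\rho)}},\qquad \theta(h)=\Big(\frac{\kappa e^{-\beta h^2/2}}{1+|h|}\Big)^{1/2}.$$
Let $h_*>0$ solve $2L\theta^2(h_*)=1$, so that $h_*^2\sim2L_2/\beta$. Define
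$$\alpha_\pm=\bar\Phi\Big(\frac{h_*\mp t}{\sqrt\rho}\Big),\qquad\alpha_n=\alpha_++\alpha_-,\qquad b_n=2\log(n\alpha_n)-L_2 .$$
Then $\alpha_\pm=L^{-\nu+o(1)}$.

Let $\Gamma$ be the $K\times K$ matrix with unit diagonal and off-diagonal entries $\Gamma_{km}=-[\gamma_k\gamma_m/\{(1-\gamma_k)(1-\gamma_m)\}]^{1/2}$. It has rank $K-1$. For independent $N^+,N^-\sim N(0,\Gamma)$, put
$$\Lambda=\sum_{k=1}^K\sum_{s=\pm}\gamma_k\frac{\alpha_s}{\alpha_n}\int_0^\infty\cosh(yN_k^s)\,e^{-y^2/2}\,2\nu y^{2\nu-1}\,dy,\qquad \Psi(z)=E\exp(-\pi^{-1/2}e^{-z/2}\Lambda).$$
Thus $\Psi$ is the law in (2), shifted by an independent copy of $2\log\Lambda$.

**Theorem 1.** *Under Conditions (C1)–(C3),*
$$\sup_{z\in\mathbb R}\big|P(T_\tau-b_n\le z)-\Psi(z)\big|\to0 .$$

The mechanism is as follows. The statistics $T_i$ at observations of ordinary norm share a common Gaussian component, which lowers their maximum. This component fades as the norm becomes unusual, but unusual norms are rare. The two effects balance where the correlation is of order $1/\log n$. This happens in two thin shells, one of small norms and one of large norms, which produce $N^+$ and $N^-$.

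**Example.** Let $F$ be normal with any covariance matrix satisfying (C3), and let $p_0=1/2$. Then $\beta=1/2$, $\nu=6$, $\kappa^2=16/(9\pi)$ and $t=O(p_*^{-1/2})$. Mills' ratio gives $\alpha_\pm/\alpha_n\to1/2$ and
$$b_n=2\log n-13\log\log n+5\log\log\log n+\log(3^{11}\pi^5/2^{25})+o(1).$$
Neither the centering nor the limit depends on $\mu$, $\Omega$ or $p$.

The next theorem shows that the constant in (C3)(ii) cannot be lowered. It includes fixed $p$.

**Theorem 2.** *Assume (C1), $F=N(\mu,I_p)$ and $\limsup pL_3/L<2$. Then $(2L-T_\tau)/L_2\to\infty$ in probability. In particular, $T_\tau-b_n\to-\infty$ in probability.*

### 2.3 Tuning Parameter Selection

Lan et al. (2026) recommend the sample median of the distances as the threshold, while their theory takes $\tau$ to be nonrandom. We now cover this choice and estimate $\rho$ and $t$.

Define $\hat\rho$ by equating $\hat\rho/(1+\hat\rho)$ to the sample correlation of $\|X_i-X_j\|^2$ and $\|X_i-X_m\|^2$ over distinct triples. Let $\hat b_n$ and $\hat\Psi$ be $b_n$ and $\Psi$ evaluated at $\hat\rho$ and $\hat t=(1+\hat\rho)^{1/2}\Phi^{-1}(p_0)$.

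**Theorem 3.** *Fix $p_0\in(0,1)$. Assume (C1)–(C3), and suppose that $\|X_1-X_2\|$ has a continuous distribution. Let $\tau$ be a $p_0$-quantile of that distribution, and let $\hat\tau$ be the empirical $p_0$-quantile of the pairwise distances. Then Theorem 1 holds with $T_{\hat\tau}$ in place of $T_\tau$. Moreover, the $p$-value $1-\hat\Psi(T_{\hat\tau}-\hat b_n)$ converges in distribution to the uniform law on $(0,1)$.*

### 2.4 Covariance-Adjusted Maximum-of-Differences Test

Let $R(a,b)$ be the correlation of $I(G_1\le a)$ and $I(G_2\le b)$, where $(G_1,G_2)$ is a standard normal pair with correlation $\rho$. For independent $Y,Y'\sim N(t,\rho)$, define $\zeta>0$ and $\omega$ by
$$\zeta^2=ER(Y,Y'),\qquad\omega=\frac{p_{12}}{p_{22}-p_{12}}.$$

**Theorem 4.** *Under (C1)–(C3), $\omega$ is bounded away from 0 and 1, and*
$$\sup_z\Big|P\Big(\sqrt{(1-\omega)T_\tau^{adj}}-\sqrt{2L}\le z\Big)-P\Big(\zeta\max_k|N_k^+|\le z\Big)\Big|\to0.$$
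*Furthermore, the supremum in (1) tends to one. At every fixed nominal level, the MOD test calibrated by $N(0,\hat\Sigma)$ and the CA-MOD test calibrated by (2) have sizes tending to one.*

The approximations (1) and (2) can hold when the norm $\|X-\mu\|$ is constant.

**Theorem 5.** *Assume (C1).*

*(i) If $F$ is uniform on $\{-1,1\}^p$ and $p\to\infty$, then each of (1) and (2) holds if and only if $p/L^2\to\infty$.*

*(ii) Let the coordinates of $X$ be iid from a fixed nondegenerate sub-Gaussian law, and let $p/L\to\infty$. Then each of (1) and (2) holds if and only if that law is uniform on two points and $p/L^2\to\infty$.*

The threshold in (i) parallels the one that Zhang (2017) found for low-rank Gaussian vectors.

**Remark 1:** The disagreement with Lan et al. (2026) has two sources. First, $\hat d_i$ estimates $E(A_{ij}\mid X_i)$ rather than $p_0$. Second, the extremes depend on the correlations of the $T_i$ given their centers, which $\Sigma$ does not record. For normal data with $p_0=1/2$, the proof of Theorem 4 also gives $p_{12}\to\arcsin(1/4)/(2\pi)$. Hence $p_{12}$ is not of order $1/p$, and $\omega$ tends to about $0.19$.

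**Remark 2:** The expansions involve iterated logarithms, and we do not claim that they are accurate at moderate $n$. Theorem 4 therefore does not conflict with the sizes simulated by Lan et al. (2026) for a few hundred observations. At such sample sizes, permuting the labels is the safe calibration.

## 3 Concluding remarks

We have obtained the null limit laws of MOD and CA-MOD, together with sharp conditions on the dimension. Three questions remain open. The first is the critical window $pL_3/L\to2$. The second is the transition between Theorems 1 and 5 as $\rho\to0$. The third is the extension to dependent principal components and to regression residuals.

## Supplementary material

Section S.1 gives five lemmas, Section S.2 proves the theorems, and Section S.3 records the structure of $\Sigma$. The letters $c,C$ denote positive constants that do not depend on $n$. A quantity is *negligible* if it is $O(e^{-L^c})$. By passing to subsequences, we may assume that bounded parameters such as $\gamma_k$, $\rho$, $t$ and $\alpha_\pm/\alpha_n$ converge.

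## Section S.1: Lemmas

Define
$$d(x)=EA(x,X),\quad v(x)=d(x)\{1-d(x)\},\quad\psi_x=\frac{A(x,\cdot)-d(x)}{\sqrt{v(x)}},\quad r(x,x')=\langle\psi_x,\psi_{x'}\rangle,$$
with the inner product of $L^2(F)$. Let $W_1,\dots,W_K$ be jointly Gaussian centered linear processes on $L^2(F)$ with $EW_k(f)W_m(f')=\Gamma_{km}\langle f,f'\rangle$. We use jointly measurable versions of $W_k(\psi_x)$.

Write $(\hat p_i^{bet}-\hat p_i^{in})/\varsigma_{g_i}=\sum_jc_{ij}A_{ij}$ with $c_{ii}=0$. Then $\sum_jc_{ij}=0$ and $\sum_jc_{ij}^2=1$. For $j\ne i$, we have $c_{ij}=\bar c_{g_ij}+O(n^{-3/2})$, where
$$\bar c_{kj}=\frac{\gamma_k-I(j\in\mathcal C_k)}{\{n\gamma_k(1-\gamma_k)\}^{1/2}},\qquad\sum_j\bar c_{kj}\bar c_{mj}=\Gamma_{km}.$$

The first two lemmas use neither (C2) nor (C3). Call a threshold *regular* if $F\{v<L^4/n\}\le n^{-1+o(1)}$.

**Lemma 1.** *Compute the $T_i$ at a threshold that is a symmetric function of the pooled sample. Suppose that, with probability tending to one, it lies between two nonrandom regular thresholds. For nonrandom sets $\mathcal B$ and $L\le u^2\le3L$,*
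$$P\Big(\max_{i:X_i\in\mathcal B}|T_i|>u\Big)\le CnF(\mathcal B)e^{-u^2/2}+o(1).$$

*Proof.* By exchangeability, we may assign the labels by an independent uniform permutation. Condition on the data and on $g_i$. Take the smaller of the sets of neighbors and non-neighbors of $i$. Let $m_i$ be its size, and let $\Xi$ count its members with label $g_i$.

If $m_i=0$, then $T_i=0$. Otherwise $\Xi$ is hypergeometric, $\operatorname{var}\Xi\asymp m_i$, and
$$|T_i|=\{1+O(1/n)\}\,|\Xi-E\Xi|/(\operatorname{var}\Xi)^{1/2}.\tag{S.1}$$
A hypergeometric variable is a sum of independent Bernoulli variables (Vatutin and Mikhailov, 1982). For $m_i\ge L^3$, Bernstein's inequality therefore bounds the conditional probability of $|T_i|>u$ by $Ce^{-u^2/2}$. For every $m_i$, Hoeffding's inequality bounds it by $2n^{-c}$.

Degrees are monotone in the threshold. Hence, on the event in the hypothesis, regularity and the binomial Chernoff bound show that the expected number of $i$ with $m_i<L^3$ is at most $n^{o(1)}$. A union bound finishes the proof. ∎

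**Lemma 2.** *Let $\tau$ be nonrandom and let $v\ge n^{-1/8}$ on a nonrandom set $\mathcal G$. Let $I_k=[u_k',u_k]\supset[-1,1]$ be intervals, possibly unbounded, and put $Q_k=F\{x\in\mathcal G:W_k(\psi_x)\notin I_k\}$. If the $X_i'$ are iid from $F$ and independent of everything else, then*
$$\begin{aligned}P(T_i\in I_{g_i}\text{ whenever }X_i\in\mathcal G)&=P\{W_{g_i}(\psi_{X_i'})\in I_{g_i}\text{ whenever }X_i'\in\mathcal G\}+o(1)\\&=E\exp\Big(-\sum_kn_kQ_k\Big)+o(1).\end{aligned}$$

*Proof.* Set $\psi_x=0$ off $\mathcal G$, and let $S_i(x)=\sum_{j\ne i}c_{ij}\psi_x(X_j)$. Each summand is bounded by $\delta=Cn^{-7/16}$. Apply Bernstein's inequality given $X_i\in\mathcal G$. Uniformly in $i$, it gives $S_i(X_i)=O_p(\sqrt L)$, and relative errors $O_p(\delta\sqrt L)$ for $\hat d_i$ and $1-\hat d_i$. Thus
$$\max_{i:X_i\in\mathcal G}|T_i-S_i(X_i)|=O_p(\delta L).\tag{S.2}$$

**Step I.** We replace the centers $X_i$ by $X_i'$ one at a time, as in Lindeberg's method, and leave the summands unchanged. For centers $Y_j\in\{X_j,X_j'\}$, put
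$$w_j=\exp\big[n^{1/4}\max\{S_j(Y_j)-u_{g_j},\,u'_{g_j}-S_j(Y_j)\}\big].$$

At the $i$th replacement, let $w_i$ and $w_i'$ be the old and new values, and let $U=\sum_{j\ne i}w_j$. Obtain $U^\circ$ from $U$ by deleting the summand involving $X_i$ from each $S_j$. This changes every $w_j$ by a factor between $e^{-n^{1/4}\delta}$ and $e^{n^{1/4}\delta}$. Hence $|e^{-U}-e^{-U^\circ}|\le Cn^{1/4}\delta e^{-U/2}$.

Neither $U^\circ$ nor the function $S_i(\cdot)$ involves $X_i$ or $X_i'$. Therefore $(U^\circ,w_i)$ and $(U^\circ,w_i')$ have the same law, and
$$|Ee^{-U-w_i}-Ee^{-U-w_i'}|\le Cn^{1/4}\delta\,E\big[e^{-U/2}\{(1-e^{-w_i})+(1-e^{-w_i'})\}\big].\tag{S.3}$$
For any nonnegative numbers $w_j$,
$$\sum_i(1-e^{-w_i})\prod_{j\ne i}e^{-w_j/2}\le2\sum_i(1-e^{-w_i/2})\prod_{j\ne i}e^{-w_j/2}\le2,$$
because the last sum is the probability that exactly one of $n$ independent events occurs.

Within a sample, the replaced indices are exchangeable, and so are the unreplaced ones. If $i$ is the $m$th index replaced in sample $k$, the expectation on the right of (S.3) is thus at most $2/(n_k-m+1)+2/m$. All the replacements together change $E\exp(-\sum_jw_j)$ by $O(n^{1/4}\delta L)=o(1)$.

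Up to $1/n$, the variable $\exp(-\sum_jw_j)$ lies between two indicators. They require all $S_j(Y_j)$ to lie in the intervals $I_{g_j}$ shrunk, respectively enlarged, by $2Ln^{-1/4}$.

**Step II.** We have $S_i(X_i')=\sum_{j=1}^n\bar c_{g_ij}\psi_{X_i'}(X_j)+O(\delta)$. Given the $X_i'$, the main terms form a sum of independent centered vectors with the covariance matrix of $(W_{g_i}(\psi_{X_i'}))_i$.

We use Proposition 2.1 and Lemma A.1 of Chernozhukov et al. (2017) in the following form. Consider a sum of $n$ independent centered vectors of dimension at most $n$, with entries bounded by $C\delta$, whose coordinates have unit variance. Its probabilities of rectangles differ from those of its Gaussian counterpart by at most $C(\delta^2L^7)^{1/6}$. Moving the faces of a rectangle by $a$ changes the Gaussian probability by at most $Ca\sqrt L$.

These bounds, (S.2) and Step I prove the first equality. Conditioning on $W_1,\dots,W_K$ shows that the Gaussian probability equals $E\prod_k(1-Q_k)^{n_k}$. The second equality follows from $|(1-a)^m-e^{-ma}|\le1/m$ for $a\in[0,1]$. ∎

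**Lemma 3.** *Let $\eta_l\in\mathbb R^2$ be independent and centered, with $Ee^{\|\eta_l\|/a_l}\le2$, $\sum_l a_l^2\le C$ and $\max_l a_l\le\delta\to0$. Then $\sum_l\eta_l$ can be coupled with a centered Gaussian vector of the same covariance so that their distance exceeds $\delta^{1/3}$ with probability at most $C\exp(-c\delta^{-1/3})$.*

*Proof.* For centered summands in $\mathbb R^2$ bounded by $b$, Zaitsev (1987, Theorem 1.1) and Strassen's theorem give such a coupling at any prescribed distance $a$, with failure probability at most $Ce^{-ca/b}$. Apply this, with $a=\delta^{1/3}/3$, to the centered versions $\tilde\eta_l$ of $\eta_lI(\|\eta_l\|\le\delta^{2/3})$. We have
$$E\Big\|\sum_l(\eta_l-\tilde\eta_l)\Big\|^2\le C\sum_la_l^2\exp(-\delta^{-1/3}/2).$$
The two Gaussian counterparts can be coupled with the same mean squared distance, by giving them the joint covariance of the two sums. Chebyshev's inequality completes the proof. ∎

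Now assume (C2). Rescale so that $\sum_l\lambda_l^2=1$, which gives $\max_l\lambda_l^2=1/p_*$. Identify each point with its coordinates $x=(x_l)$, so that $X$ corresponds to $(\xi_l)$. Since $\operatorname{var}\|X_1-X_2\|^2=(1+\rho)\sigma^2$, the Berry–Esseen theorem gives
$$p_0=\Phi(t/\sqrt{1+\rho})+O(p_*^{-1/2}).\tag{S.4}$$
In particular, $t$ is bounded when $p_*\to\infty$. Also $A(x,X)=I\{V_x\le h(x)\}$, where
$$h(x)=t-\sigma^{-1}\sum_l\lambda_l(x_l^2-1),\qquad V_x=\sigma^{-1}\sum_l\lambda_l(\xi_l^2-1-2x_l\xi_l).$$

For a constant $B$, let $\mathcal G$ consist of the $x$ with $|h(x)|\le B\sqrt{L_2}$ for which each of
$$\Big|\sum_l\lambda_l^2(x_l^2-1)\Big|,\qquad\Big|\sum_l\lambda_l^2x_lE\xi_l^3\Big|,\qquad\max_l\lambda_l|x_l|\tag{S.5}$$
is at most $L^{-1/4}$. For $x,x'\in\mathcal G$, write $h=h(x)$, $h'=h(x')$, $r=r(x,x')$ and
$$q=q(x,x')=\sum_l\lambda_l^2x_lx_l',\qquad\varrho=\operatorname{corr}(V_x,V_{x'}).$$
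Direct calculation gives $\operatorname{var}V_x=1+O(L^{-1/4})$ and
$$\varrho=\rho+(1-\rho)q+O(L^{-1/4}).\tag{S.6}$$
Call the pair *typical* if $|q|\le L^{-1/8}$.

Let $H_\varrho(a,b)=P(G_1>a,G_2>b)$ for a standard normal pair with correlation $\varrho$. We use Plackett's identity and the bivariate Mills ratio:
$$\partial_\varrho H_\varrho(a,a)=\frac{e^{-a^2/(1+\varrho)}}{2\pi\sqrt{1-\varrho^2}},\tag{S.7}$$
$$H_\varrho(a,b)\sim\frac{(1+\varrho)^{3/2}}{2\pi\sqrt{1-\varrho}\,a^2}\exp\Big\{-\frac{a^2+b^2}{2(1+\varrho)}-\frac{\varrho(a-b)^2}{2(1-\varrho^2)}\Big\}.\tag{S.8}$$
Formula (S.8) holds as $a\to\infty$ with $a-b=O(1)$, uniformly for $\varrho$ in compact subsets of $(-1,1)$. It follows by substituting $(a+z_1/a,\,b+z_2/a)$ in the defining integral. Considering $G_1+G_2$ also gives, with $\varrho_+=\max(\varrho,0)$,
$$H_\varrho(a,a)\le e^{-a^2/(1+\varrho_+)},\qquad a\ge0.\tag{S.9}$$

**Lemma 4.** *Assume (C1), (C2) and $p_*\ge L^{9/10}$. The following hold uniformly for large $n$, with $x,x'\in\mathcal G$.*

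*(a) $P\{\pm h(X)\ge a\}\sim\bar\Phi\{(a\mp t)/\sqrt\rho\}$ for $0\le a\le B\sqrt{L_2}$, and $F(\mathcal G^c)\le L^{-B^2/3}$.*

*(b) $d(x)\sim\Phi(h)$ and $1-d(x)\sim\bar\Phi(h)$. Also $P\{|q(x,X)|>a\}\le2e^{-cp_*a^2}$ for all $a>0$.*

*(c) Let the pair be typical. If $h,h'$ are bounded, then $r=R(h,h')+o(1)$. If they have the same sign and $h-h'=O(1)$, then $r\asymp\theta(h)\theta(h')$. If also $|h|\to\infty$ and $h-h'\to0$, then $r\sim\theta(h)\theta(h')$.*

*(d) Let $|h|,|h'|=h_*+O(1/h_*)$. Typical pairs of opposite signs have $r=o(1/L)$. All pairs of the same sign satisfy*
$$r\le C\sqrt{L_2}\exp\Big\{-\frac{h_*^2(1-\varrho_+)}{2(1+\varrho_+)}\Big\}.$$

*Proof.* Since $\sum_l\lambda_l^4\le1/p_*$, Bernstein's inequality shows that the first two constraints in (S.5) fail with negligible probability. The third fails with probability at most $\sum_l2\exp(-cL^{-1/2}\lambda_l^{-2})$. This is negligible because $\sum_l\lambda_l^2=1$ and $\lambda_l^2\le L^{-9/10}$. Lemma 3, applied to $h(X)-t$, now gives (a).

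For $x\in\mathcal G$, the summands of $V_x$ satisfy Lemma 3 with $a_l=C\lambda_l(1+|x_l|)$. Hence, outside an event of negligible probability,
$$\|(V_x,V_{x'})-(G_1,G_2)\|\le L^{-c},\tag{S.10}$$
where $(G_1,G_2)$ is a standard normal pair with correlation $\varrho$. This gives the first part of (b). The second part holds because $q(x,X)$ is sub-Gaussian with variance proxy $C\sum_l\lambda_l^4x_l^2\le C/p_*$.

Let $s,s'$ be the signs of $h,h'$, with zero counted as positive. Let $E_x=\{V_x>h\}$ if $s=+$, and $E_x=\{V_x\le h\}$ otherwise. Then
$$r=ss'\,\frac{P(E_x\cap E_{x'})-P(E_x)P(E_{x'})}{\sqrt{v(x)v(x')}}.$$
By (S.10), up to a negligible error, $P(E_x\cap E_{x'})$ lies between the two values $H_{ss'\varrho}(|h|\pm L^{-c},|h'|\pm L^{-c})$.

For bounded $h,h'$, part (c) follows because $R$ is continuous and positive. For $|h|\to\infty$, it follows from (S.8). Indeed, $h^2=O(L_2)$, so perturbing the arguments or the correlation by $L^{-c}$ changes (S.8) by a factor $1+o(1)$. The product $P(E_x)P(E_{x'})$ is of smaller order because $\liminf\rho>0$.

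For a typical pair of opposite signs, $ss'\varrho<0$. Therefore $P(E_x\cap E_{x'})\le C\bar\Phi^2(h_*)$, and $|r|\le C\bar\Phi(h_*)=L^{-1/\beta+o(1)}=o(1/L)$. The last assertion follows from (S.9). ∎

**Lemma 5.** *Assume (C1). The threshold $\tau$ is regular under (C2) and (C3)(i). It is also regular for $F=N(\mu,I_p)$ with arbitrary $p$.*

*Proof.* In the first case, put $\epsilon=(L/p_*)^{1/4}\to0$. Consider the $x$ for which the first two quantities in (S.5), and also $\sum_l\lambda_l^2x_l^2I(|x_l|>1/\epsilon)$, are at most $\epsilon$. By Bernstein's inequality, the remaining $x$ have measure at most $Ce^{-cp_*\epsilon^2}=o(1/n)$.

Fix such an $x$ and $a\in\mathbb R$, and write $a\sqrt LV_x=\sum_l\eta_l$. Note that $\sqrt L\lambda_l\le\epsilon^2$. If $|x_l|\le1/\epsilon$, Taylor expansion gives
$$\log Ee^{\eta_l}=\tfrac12\operatorname{var}\eta_l+O\{\epsilon L\lambda_l^2(1+x_l^2)\}.$$
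For the other $l$, the Cauchy–Schwarz inequality shows that both $\log Ee^{\eta_l}$ and $\operatorname{var}\eta_l$ lie in $[0,CL\lambda_l^2x_l^2]$. Summing over $l$ gives $L^{-1}\log Ee^{a\sqrt LV_x}\to a^2/2$, uniformly in $x$. The Gärtner–Ellis lower bound, applied along any sequence of such $x$, yields
$$P\{\pm V_x>\sqrt{(1+\rho)L}\}\ge n^{-(1+\rho)/2-o(1)}.$$

The same expansion applies to $h(X)-t$, whose variance is $\rho$. Chernoff's bound then gives
$$P\{|h(X)|>\sqrt{(1+\rho)L}\}\le n^{-(1+\rho)/(2\rho)+o(1)}=o(1/n).$$
Hence $v\ge n^{-(1+\rho)/2-o(1)}$ outside a set of measure $o(1/n)$, and $\tau$ is regular.

For $N(0,I_p)$, work in the original scale. Then $\|x-X\|^2$ has the law of $(\|x\|-G)^2+\chi^2_{p-1}$, with $G$ standard normal and independent of the chi-squared term. If $p\to\infty$, then $\tau^2=2p+O(\sqrt p)$, so $P(\chi_{p-1}^2\le\tau^2-p)$ stays away from 0 and 1. Restricting $\|x\|-G$ to $[\sqrt p-1,\sqrt p]$ bounds $d(x)$ from below, and restricting it to $(\sqrt p,\sqrt p+1]$ bounds $1-d(x)$ from below. Thus
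$$v(x)\ge c\exp\big\{-\big(\big|\|x\|-\sqrt p\big|+C\big)^2/2\big\}.\tag{S.11}$$
If $p$ is bounded, then $\tau\asymp1$. In that case (S.11) follows from the normal density and from $1-d(x)\ge P(\|X\|>\tau)$. Gaussian concentration gives
$$P\big(\big|\|X\|-\sqrt p\big|>a+1\big)\le2e^{-a^2/2}.\tag{S.12}$$
Together, (S.11) and (S.12) imply regularity. ∎

## Section S.2: Proofs of the Theorems

### S.2.1 Proof of Theorem 1

Fix $z$ and put $u=(b_n+z)^{1/2}$. For large $n$ we have $u^2\le2L$, and
$$u^2\sim2L,\qquad2n\alpha_n\bar\Phi(u)\to\pi^{-1/2}e^{-z/2}.\tag{S.13}$$
Choose $B$ so large that $F(\mathcal G^c)=o(\alpha_\pm/L)$. By Lemmas 1 and 5, centers outside $\mathcal G$ can be ignored. On $\mathcal G$ we have $v\ge L^{-C}$, so Lemma 2 applies.

Let $W$ be any one of the processes $\pm W_k$. For $\mathcal S\subset\mathcal G$, define
$$\Lambda_W(\mathcal S)=\frac{F\{x\in\mathcal S:W(\psi_x)>u\}}{\alpha_n\bar\Phi(u)},\qquad\text{so that}\quad E\Lambda_W(\mathcal S)=\frac{F(\mathcal S)}{\alpha_n}.$$
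Let $\bar\psi_{\mathcal S}$ be the $F$-average of $\psi_x$ over $\mathcal S$, and let $f_{\mathcal S}=\bar\psi_{\mathcal S}/\|\bar\psi_{\mathcal S}\|$.

Put $y(x)=\sqrt{2L}\,\theta(h(x))$. Let $\mathcal S_s(a,b)$ consist of the $x\in\mathcal G$ for which $h(x)$ has sign $s$ and $a<y(x)\le b$. For fixed $b>0$, the condition $y(x)\le b$ reads
$$|h(x)|\ge h_*-\frac{2\log b+o(1)}{\beta h_*}.$$
Lemma 4(a) and Mills' ratio therefore give
$$F\{\mathcal S_s(0,b)\}\sim\alpha_sb^{2\nu}.\tag{S.14}$$

Let $M$ be a large power of 2. By (S.14), the region $y\le1/M$ contributes at most $M^{-2\nu}+o(1)$ to $E\Lambda_W(\mathcal G)$. We treat the rest in three steps.

**Step I: the region $y>M$.** There are $O(L_2)$ nonempty shells $\mathcal S=\mathcal S_s(2^j,2^{j+1})$ with $2^j\ge M$. Those with $F(\mathcal S)\le\alpha_n/L$ contribute $o(1)$ in total mean, and we discard them.

In any other shell, the definition of $\theta$ gives $h-h'=O(1)$ and $0\le h_*^2-h^2\le Cj$. The normal hazard rate at $a$ is at most $1+|a|$, and $h_*(h_*-|h|)\le h_*^2-h^2$. Lemma 4(a) thus gives $F(\mathcal S)\le2^{Cj}\alpha_n$.

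For each $x\in\mathcal S$, its atypical partners form a negligible fraction of $\mathcal S$, by Lemma 4(b). Lemma 4(c) then gives $\langle\psi_x,\bar\psi_{\mathcal S}\rangle\asymp4^j/L$, and averaging gives $\|\bar\psi_{\mathcal S}\|^2\asymp4^j/L$. Consequently,
$$\vartheta_x:=\langle\psi_x,f_{\mathcal S}\rangle\ge2c_12^j/u,$$
with $c_1>0$ independent of $j$ and $M$.

Given $W(\psi_x)=a>u$, the variable $W(f_{\mathcal S})$ is normal with mean at least $2c_12^j$ and variance at most 1. Therefore
$$E\big[\Lambda_W(\mathcal S)\,I\{W(f_{\mathcal S})\le c_12^j\}\big]\le2^{Cj}\bar\Phi(c_12^j),\qquad P\{W(f_{\mathcal S})>c_12^j\}=\bar\Phi(c_12^j).$$
Both bounds are summable in $j$. The contribution of $y>M$ thus tends to zero in probability when $n\to\infty$ and then $M\to\infty$.

**Step II: the window $\mathcal S=\mathcal S_s(1/M,M)$.** Fix $M$. On $\mathcal S$ we have $|h|=h_*+O(1/h_*)$. By Lemma 4(c), typical pairs satisfy $u^2r=y(x)y(x')+o(1)$. Averaging as in Step I gives $u\vartheta_x=y(x)+o(1)$, uniformly on $\mathcal S$. With $N=W(f_{\mathcal S})$,
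$$E\operatorname{var}\{\Lambda_W(\mathcal S)\mid N\}=\frac1{\alpha_n^2}\iint_{\mathcal S^2}\frac{H_{r}(u,u)-H_{\vartheta_x\vartheta_{x'}}(u,u)}{\bar\Phi^2(u)}\,dF\,dF.\tag{S.15}$$
We show that this tends to zero.

For typical pairs, (S.8) shows that each of the two terms, divided by $\bar\Phi^2(u)$, equals $e^{y(x)y(x')}+o(1)$. Since $F(\mathcal S)=O(\alpha_n)$, these pairs contribute $o(1)$.

For atypical pairs, drop the subtracted term. By (S.9), the integrand, including the factor $\alpha_n^{-2}$, is at most
$$L^C\exp\{L\min(2r_+,1)\}.\tag{S.16}$$
By (S.6) and Lemma 4(d), there is a constant $\epsilon>0$ such that $|q|\le\epsilon$ implies $r\le L^{-3/4}$. Pairs with $L^{-1/8}<|q|\le\epsilon$ have measure at most $2\exp(-cL^{13/20})$, while (S.16) is at most $L^C\exp(2L^{1/4})$. They contribute $o(1)$.

Pairs with $|q|>\epsilon$ have measure at most $2e^{-c\epsilon^2p_*}$. Under (C3)(i) this suffices, because (S.16) never exceeds $L^Cn$.

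Under (C3)(ii), choose $\eta>0$ with $(1-\eta)\liminf pL_3/L>2$. Let $\varphi$ be the angle between $x$ and $x'$, so that $q=\cos\varphi+O(L^{-1/4})$. Split the pairs with $|q|>\epsilon$ at $\varphi_0=L_2^{-(1-\eta)/2}$.

* If $\varphi\ge\varphi_0$, then $1-\varrho\ge cL_2^{\eta-1}$. Lemma 4(d) gives $r_+\le C\sqrt{L_2}\exp(-cL_2^\eta)=o(1/L_3)$. Hence (S.16) is $e^{o(p)}$, while the measure is at most $2e^{-c\epsilon^2p}$.
* The pairs with $\varphi<\varphi_0$ have measure at most $(\sin\varphi_0)^{p-1}\le n^{-1-c}$, by the spherical cap bound. Here (S.16) is at most $L^Cn$.

Both contributions vanish, so (S.15) tends to zero.

Next, uniformly for $x\in\mathcal S$ and bounded $N$,
$$\frac{P\{W(\psi_x)>u\mid N\}}{\bar\Phi(u)}=\frac{\bar\Phi\{(u-\vartheta_xN)/\sqrt{1-\vartheta_x^2}\}}{\bar\Phi(u)}=e^{y(x)N-y^2(x)/2}+o(1).$$
With (S.14), this yields
$$\Lambda_W(\mathcal S)=\frac{\alpha_s}{\alpha_n}\int_{1/M}^Me^{yW(f_{\mathcal S})-y^2/2}\,2\nu y^{2\nu-1}\,dy+o_p(1).\tag{S.17}$$

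**Step III: the joint limit.** For the two windows $s=\pm$, the averages $\bar\psi_{\mathcal S}$ have squared norms of order $1/L$. Their inner product is $o(1/L)$ by Lemma 4(b) and (d). The two vectors $(W_k(f_{\mathcal S}))_{k\le K}$ are therefore asymptotically independent, and each has law $N(0,\Gamma)$.

Take $I_k=[-u,u]$ in Lemma 2. Then
$$\sum_kn_kQ_k=n\alpha_n\bar\Phi(u)\sum_k\gamma_k\{\Lambda_{W_k}(\mathcal G)+\Lambda_{-W_k}(\mathcal G)\}.$$
Apply (S.13) and (S.17), and then let $M\to\infty$. The sum has the same limit law as $\pi^{-1/2}e^{-z/2}\Lambda$. Lemma 2 now gives the assertion for each $z$. The convergence is uniform because the limiting distribution function is continuous. ∎

### S.2.2 Proof of Theorem 2

Take $\mu=0$, fix $D>0$, and let $u=(2L-DL_2)^{1/2}$. We must show that $P(T_\tau>u^2)\to0$.

If $p\ge L^{9/10}$, use the set $\mathcal G$ of Lemma 4. Otherwise, let $\mathcal G=\{x:|\|x\|-\sqrt p|\le B\sqrt{L_2}\}$ and use (S.11) and (S.12). In both cases $v\ge L^{-C}$ on $\mathcal G$ and $F(\mathcal G^c)\le L^{-B^2/3}$. For large $B$, Lemmas 1 and 5 dispose of the centers outside $\mathcal G$.

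For fixed $\epsilon>0$, let $\mathcal N$ be the smallest size of an $\epsilon$-net of $\{\psi_x:x\in\mathcal G\}$ in $L^2(F)$. Approximate each $\psi_{X_i'}$ by a point of the net. Union bounds over the net and over the $n$ remainders give
$$\max_{i:X_i'\in\mathcal G}|W_{g_i}(\psi_{X_i'})|\le\sqrt{2\log\mathcal N}+\epsilon\sqrt{2L}+O_p(1).$$
By Lemma 2, it suffices to show that $2\log\mathcal N\le(2-c)L$ for large $n$, with $c>0$ independent of $\epsilon$. Centering is a contraction in $L^2(F)$, so
$$\|\psi_x-\psi_{x'}\|^2\le4P\{A(x,X)\ne A(x',X)\}/v(x).\tag{S.18}$$

Suppose first that $p<L^{9/10}$. Euclidean balls have VC dimension $p+1$, so their indicators admit $a$-nets in $L^2(F)$ of size $(C/a)^{Cp}$ (Haussler, 1995). By (S.18), $\log\mathcal N=O(pL_2)=o(L)$.

Suppose next that $p\ge L^{9/10}$, and fix $\eta\in(0,1)$. Let both $|h-h'|$ and the angle between $x,x'\in\mathcal G$ be at most $\eta/\sqrt{L_2}$. By (S.6), $\arccos\varrho\le C\eta/\sqrt{L_2}$. By (S.7) and (S.10), up to a negligible term,
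$$P\{A(x,X)\ne A(x',X)\}\le\frac{e^{-h^2/2}\arccos\varrho}{\pi}+2P\Big(|G_1-h|\le\frac{2\eta}{\sqrt{L_2}}\Big)\le\frac{C\eta e^{-h^2/2}}{\sqrt{L_2}}.$$
Since $v(x)\ge ce^{-h^2/2}/\sqrt{L_2}$, the right side of (S.18) is at most $\epsilon^2$ when $\eta$ is a small enough constant. Covering the directions and the range of $h$ gives $\mathcal N\le CL_2(C\sqrt{L_2})^p$, with $C$ depending on $\epsilon$ and $B$. Hence $2\log\mathcal N\le\{1+o(1)\}pL_3\le(2-c)L$. ∎

### S.2.3 Proof of Theorem 3

Choose $\tau_\pm$ with $P(\|X_1-X_2\|\le\tau_\pm)=p_0\pm n^{-1/3}$. Both are regular by Lemma 5. A bounded U-statistic has variance $O(1/n)$, so $P(\tau_-\le\hat\tau\le\tau_+)\to1$.

Let $\Delta(x)=P(\tau_-<\|x-X\|\le\tau_+)$ and $\mathcal G'=\mathcal G\cap\{\Delta\le n^{-1/6}\}$. Markov's inequality gives $F(\mathcal G\setminus\mathcal G')\le2n^{-1/6}$. By Lemma 1, centers outside $\mathcal G'$ can be ignored at both $\tau$ and $\hat\tau$.

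With probability tending to one, passing from $\tau$ to $\hat\tau$ changes at most $2n^{5/6}$ of the $A_{ij}$ in each row with $X_i\in\mathcal G'$. Randomize the labels as in Lemma 1. The change in $\sum_jc_{ij}A_{ij}$ is then $O(n^{-1/2})$ times a centered hypergeometric variable with at most $2n^{5/6}$ draws. By Hoeffding's inequality, it is $O_p(n^{-1/12}\sqrt L)$ uniformly in $i$.

The change in $\hat d_i$ is $O(n^{-1/6})$, and $v\ge L^{-C}$ on $\mathcal G'$. These $T_i$ therefore change by $O_p(n^{-1/13})$ uniformly, which proves the first assertion.

For the second assertion, note that
$$\operatorname{corr}(\|X_1-X_2\|^2,\|X_1-X_3\|^2)=\rho/(1+\rho).$$
The standardized squared distances have bounded fourth moments, so $\hat\rho-\rho=O_p(n^{-1/2})$. By (S.4), $\hat t-t=O_p(n^{-1/2}+p_*^{-1/2})$. The derivatives of $\log\alpha_\pm$ in $\rho$ and $t$ are $O(L_2)$. Hence $\hat b_n-b_n=o_p(1)$, and the weights $\alpha_\pm/\alpha_n$ are estimated consistently. Finally, $\Psi$ is jointly continuous in its argument, these weights, $\nu$ and the $\gamma_k$. The assertion follows. ∎

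### S.2.4 Proof of Theorem 4

By Lemma 4,
$$p_{12}=\operatorname{var}d(X)=\operatorname{var}\Phi(Y)+o(1),\qquad Y\sim N(t,\rho),$$
which is bounded away from zero. The variance of $\Phi(Y)$ is the covariance of the indicators that two standard normal variables with correlation $\rho/(1+\rho)$ lie below $t/\sqrt{1+\rho}$. The Hermite expansion bounds it by $\rho p_{22}/(1+\rho)+o(1)$. Hence $c\le\omega\le\rho+o(1)$. The plug-in estimator satisfies $\hat\omega-\omega=O_p(n^{-1/2})$.

**Step I: the sample averages.** Let $\bar T_k=n_k^{-1}\sum_{i\in\mathcal C_k}T_i$. By (S.1), centers outside $\mathcal G$ contribute $O_p\{F(\mathcal G^c)\}$ to this average.

Set $\psi_x=0$ off $\mathcal G$ and $\bar\psi=\int\psi_x\,dF(x)$. The kernel $\psi_x(x')-\bar\psi(x')$ has mean zero in each argument and second moment at most 1. Its contribution to $\bar T_k$ therefore has variance $O(1/n)$. With (S.2),
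$$\bar T_k=U_k+O_p\{n^{-1/3}+F(\mathcal G^c)\},\qquad U_k=\sum_j\bar c_{kj}\bar\psi(X_j).\tag{S.19}$$
Lemma 4 gives $|\bar\psi|\le L^C$ and $\|\bar\psi\|^2=\zeta^2+o(1)$. By Lindeberg's theorem, $U=(U_k)$ is asymptotically $N(0,\zeta^2\Gamma)$. Moreover, $U$ lies in the range of $\Gamma$, which is the Gram matrix of the rows of $(\bar c_{kj})$.

**Step II: the adjustment.** Let $D=\operatorname{diag}(\sqrt{\gamma_k})$. By Section S.3, with probability tending to one, the vector $\bar{\mathbf T}=(\bar T_{g_i})_{i\le n}$ satisfies
$$n^{-1}\|\hat\Sigma^{-1/2}\bar{\mathbf T}\|^2\le C\big\|(I+n\hat\omega D\Gamma D)^{-1/2}\{DU+o_p(1)\}\big\|^2=o_p(1).$$
The last equality holds because $DU$ lies in the range of $D\Gamma D$, whose nonzero eigenvalues are bounded below. The vector $\hat\Sigma^{-1/2}\bar{\mathbf T}$ is constant within samples, so all its entries are $o_p(1)$. Using Section S.3 for the within-sample deviations, we obtain
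$$\sqrt{(1-\omega)T_\tau^{adj}}=\max_k\max_{i\in\mathcal C_k}|T_i-\bar T_k|+o_p(1).\tag{S.20}$$

**Step III: the maxima.** For each $k$ and each sign,
$$\max_{i\in\mathcal C_k}(\pm T_i)=\sqrt{2L}+o_p(1).$$
The upper bound follows from Theorem 1. For the lower bound, apply Lemma 2 with $I_k$ a half-line ending at $\pm(b_n+z)^{1/2}$ and all other intervals equal to $\mathbb R$. By (S.17), $\Lambda_{\pm W_k}(\mathcal G)$ is bounded away from zero in probability. Letting $z\to-\infty$ gives the claim.

Thus (S.20) equals $\sqrt{2L}+\max_k|U_k|+o_p(1)$, which proves the limit law. In particular, $T_\tau^{adj}=\{1+o_p(1)\}2L/(1-\omega)$, so the test based on (2) rejects with probability tending to one.

Under $N(0,\Sigma)$ or $N(0,\hat\Sigma)$, the coordinates within each sample are equicorrelated with correlation $\omega+o_p(1)$. Hence $\max_iZ_i^2=\{1+o_p(1)\}2(1-\omega)L$, whereas $T_\tau=\{1+o_p(1)\}2L$. The remaining assertions follow. ∎

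### S.2.5 Proof of Theorem 5

In part (ii), $\rho=0$ exactly when the coordinate law is uniform on two points. Part (ii) therefore follows from part (i) and Theorem 4.

For part (i), symmetry gives $d(x)\equiv p_0$, $p_{12}=0$ and $\int\psi_x\,dF(x)=0$. Take $\mathcal G=\{-1,1\}^p$ and $q=x^\top x'/p$. Then
$$|r(x,x')|\le C(|q|+p^{-1/2}).\tag{S.21}$$
For $|q|\le1/2$, this follows from the bivariate Berry–Esseen theorem and (S.7). For $|q|>1/2$ it is trivial.

**Step I: reduction.** The U-statistic with kernel $(A_{12}-p_0)(A_{13}-p_0)$ has mean zero and no first-order projection. Its only second-order projection is $p_{22}r(X_2,X_3)$. Its variance is therefore $O(n^{-2}Er^2+n^{-3})=o(n^{-2})$, by (S.21). Also $\hat p_0-p_0=O_p(1/n)$. It follows that $\hat\omega=o_p(1/n)$.

By Section S.3, $\hat\Sigma\succeq cI$ with probability tending to one, and $\hat\Sigma$ acts as $1+O_p(1/n)$ on within-sample deviations. The derivation of (S.19) gives $\bar T_k=O_p(n^{-1/3})$. Hence $T_\tau^{adj}-T_\tau=o_p(1)$. Likewise, if $Z=\Sigma^{1/2}G$ with $G\sim N(0,I_n)$, then $\|Z-G\|_\infty=O_p(n^{-1/2})$.

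Each of (1) and (2) is therefore equivalent to
$$P(T_\tau\le u^2)\to e^{-\lambda}\ \text{ for all }z,\qquad u=(2L-L_2+z)^{1/2},\quad\lambda=\pi^{-1/2}e^{-z/2}.$$
Take $I_k=[-u,u]$ in Lemma 2, and put $\Lambda_n=\sum_k\gamma_kQ_k/\{2\bar\Phi(u)\}$, which has mean one. The condition becomes $Ee^{-\lambda\Lambda_n}\to e^{-\lambda}$. For $a\ge0$,
$$e^{-\lambda a}-e^{-\lambda}+\lambda e^{-\lambda}(a-1)\ge c\min\{|a-1|,(a-1)^2\}.$$
Thus, for each $z$, the condition holds if and only if $E|\Lambda_n-1|\to0$.

**Step II: sufficiency.** By (S.7),
$$|H_r(u,u)/\bar\Phi^2(u)-1|\le CL|r|e^{2L|r|}.$$
Under $F\otimes F$, the variable $\sqrt p\,q$ is sub-Gaussian with variance proxy 1. If $L/\sqrt p\to0$, then (S.21) gives $\operatorname{var}\Lambda_n\le CE(L|r|e^{2L|r|})\to0$.

**Step III: necessity.** Suppose that $p=O(L^2)$ along a subsequence. Let $f_x(y)=x^\top y/\sqrt p$. By symmetry, the projection of $\psi_x$ on the linear functions is $af_x$, where $a$ does not depend on $x$. The central limit theorem gives $a\ge c$.

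The values of $W_1,\dots,W_K$ on linear functions span a Gaussian space of dimension $m=(K-1)p$. Let $J\sim\chi_m^2$ be the sum of squares of an orthonormal basis of this space. It does not depend on the basis.

For given $k$ and $x$, take $W_k(f_x)$ as the first basis element. The other $m-1$ elements are independent of $(W_k(f_x),W_k(\psi_x))$. Given $|W_k(\psi_x)|>u$, we have $W_k(f_x)^2\ge a^2L$ with probability tending to one. Consequently,
$$E\{\Lambda_nI(J>m)\}\ge P(\chi_{m-1}^2>m-a^2L)-o(1)\ge\tfrac12+c$$
for large $n$. Since $P(J>m)\to1/2$, this rules out $E|\Lambda_n-1|\to0$. ∎

## Section S.3: The Structure of $\Sigma$

Write
$$A_{ij}-p_0=\{d(X_i)-p_0\}+\{d(X_j)-p_0\}+\varepsilon_{ij}.$$
The variables $d(X_i)$ and $\varepsilon_{ij}$, $i<j$, are uncorrelated, with variances $p_{12}$ and $p_{22}-2p_{12}$. Let $\mathbf C=(c_{ij})$, and let $\circ$ denote the entrywise product. The rows of $\mathbf C$ sum to zero, so
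$$\Sigma=\omega\,\mathbf C\mathbf C^\top+(1-\omega)(I+\mathbf C\circ\mathbf C^\top).$$
This is the matrix form of the entries computed by Lan et al. (2026). The same formula with $\hat\omega$ gives $\hat\Sigma$.

For $w\in\mathbb R^n$,
$$w^\top(I+\mathbf C\circ\mathbf C^\top)w=\sum_{i<j}(w_ic_{ij}+w_jc_{ji})^2\ge\frac cn\sum_k\sum_{\substack{i<j\\ i,j\in\mathcal C_k}}(w_i+w_j)^2\ge c\|w\|^2.$$
Also $0\preceq\mathbf C\mathbf C^\top\preceq nI$. Thus $\hat\Sigma\succeq cI$ whenever $0\le\hat\omega\le1-c$ or $\hat\omega=o(1/n)$.

The diagonal entries of $\hat\Sigma$ equal 1. Its off-diagonal entries depend only on $(g_i,g_j)$ and equal $\hat\omega\Gamma_{g_ig_j}+O(1/n)$. This has two consequences.

1. On vectors that are supported in one sample and sum to zero, $\hat\Sigma$ acts as the scalar $1-\hat\omega+O(1/n)$.
2. The vectors that are constant within samples form an invariant subspace. In the basis $\mathbf 1_{\mathcal C_k}/\sqrt{n_k}$, the restriction of $\hat\Sigma$ to this subspace is $n\hat\omega D\Gamma D+O(1)$, where $D=\operatorname{diag}(\sqrt{\gamma_k})$.

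For $0\le\hat\omega\le1-c$, this restriction dominates both $cI$ and $n\hat\omega D\Gamma D-CI$. A convex combination of the two bounds shows that it dominates $c'(I+n\hat\omega D\Gamma D)$ for some $c'>0$.
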